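# Attainable Risks for Link-dependent Focus Parameters in Partially Linear Single-index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which risk functions can be attained, by model averaging or by any other method, when the focus parameter is the mean response at a given covariate value in a partially linear single-index model. Risk is mean squared error, maximized over a known Hölder ball of links of smoothness $s>1/2$ and regarded as a function of the index. The errors are normal and the design is regular. With $p=n^{o(1)}$ index covariates, the answer is a Kraft inequality. Every estimator determines weights on the index directions whose code lengths bound its risk from below, and every system of weights is realized by an estimator. The two bounds agree, constants included, up to a term that is negligible relative to the minimax risk of the true submodel. Hence any $n^{o(1)}$ estimators can be replaced by one whose risk is, to this accuracy, at most the smallest of theirs at every index. In particular, one estimator is asymptotically exactly minimax in all submodels with at least two index variables. When the submodel sizes and $\log p$ are $n^{o(1)}$, such an estimator exists if and only if $\log p=o(\log n)$. Beyond this threshold we find the exact price of variable selection for standard normal index covariates and a focus at their mean.

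**Keywords:** Focused information criterion (FIC); Frequentist model averaging; Kraft inequality; Optimal recovery; Oracle property

## 1 Introduction

In a partially linear single-index model (PLSIM), one group of covariates acts on the response through an unknown link function of a linear index, and a second group acts linearly. Estimation of the coefficients is well understood; see Carroll et al. (1997) and Liang et al. (2010). In applications, however, the quantity of interest is often the predicted outcome of a specified subject, and it is seldom known which covariates belong in the index.

The focused information criterion of Claeskens and Hjort (2003) and the frequentist model averaging of Hjort and Claeskens (2003) address this kind of uncertainty. Their aim is to estimate a prespecified focus parameter as accurately as the best candidate model does. Semiparametric versions were given by Claeskens and Carroll (2007) and Zhang and Liang (2011), and Yu, Thurston, Hauser and Liang (2013) developed the approach for PLSIM. The theorems of Yu et al. concern known smooth functions of the coefficients. Their simulations and their fertility study also use predicted outcomes, which involve the unknown link and are not covered by those theorems.

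For a regular scalar focus, the aim cannot be met uniformly. An estimator that is locally asymptotically minimax in the full model is equivalent to the efficient full-model estimator (Hájek, 1972), so a gain in a submodel must be paid for elsewhere. For integrated losses much more is possible, since a model with prior weight $\pi$ can be matched at a cost proportional to $\log(1/\pi)$ (Barron and Cover, 1991; Yang, 2001; Leung and Barron, 2006). Koolen (2013) describes the attainable trade-offs in the related setting of online prediction. These results do not apply to a single predicted outcome.

Existing work on that focus concerns the largest risk over all index directions. The integrated error in a single-index model has the univariate rate (Gaïffas and Lecué, 2007), but the pointwise error has rate $(\log n/n)^{s/(2s+1)}$. Goldenshluger and Lepski (2008) attained this rate in white noise. Lepski and Serdyukova (2014) attained it in regression with two covariates and proved the lower bound in every fixed dimension. Serdyukova (2026) gives lower bounds for multi-index models. For linear functionals on finite unions of convex sets, Cai and Low (2004) and Juditsky and Nemirovski (2018) bound the minimax risk up to constant or logarithmic factors.

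In this paper we characterize the whole set of attainable risk functions. We assume normal errors, a regular design and a known Hölder ball of links, and we maximize the risk over that ball. For $p=n^{o(1)}$, the risk at each index can be converted into a code length, and to first order the only constraint on these lengths is that they come from a probability distribution. Choosing weights is therefore the only freedom that any procedure has. Since weights can be mixed at negligible cost, the aim of focused model averaging can be met uniformly for this focus, with leading constant one.

Section 2 sets out the model. Section 3 gives the characterization, the criterion that attains it, and the resulting oracle properties. Section 4 treats larger numbers of covariates, and Section 5 discusses limitations. The conditions and all proofs are in the Appendix.

## 2 Model Framework and Risk

We observe $n$ independent copies of $(Y,Z,X)$ satisfying

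$$Y=\eta(Z^T\alpha)+X^T\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2),\tag{2.1}$$

where $Z\in\mathbb R^p$ and $\|\alpha\|=1$. The focus parameter is

$$\mu=\eta(z_0^T\alpha)+x_0^T\beta$$

for a given $(z_0,x_0)$. Let $V_k$ be the set of unit vectors with at most $k$ nonzero coordinates. We assume $\alpha\in V_K$, where $2\le K\le p$, and the letters $k,m$ range over $\{2,\dots,K\}$. Both $p$ and $K$ may depend on $n$, and $K=p$ is allowed.

Let $\Sigma(s,L)$ consist of the functions on $\mathbb R$ whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Put $\mathcal F=\{g\in\Sigma(s,L):\sup|g|\le B\}$. The risk function of an estimator $\hat\mu$ is

$$R(\hat\mu,\alpha)=\sup_{\eta\in\mathcal F,\ \|\beta\|\le B}E(\hat\mu-\mu)^2 .$$

We use the notation

$$\rho=\frac{s}{2s+1},\quad b=n^{-1/(2s+1)},\quad H_k=k\log(np),\quad h_k=\Big(\frac{H_k}{n}\Big)^{1/(2s+1)},\quad \lambda=\frac{\log p}{\log(np)} .$$

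Thus $h_k^s=(H_k/n)^\rho$. Throughout, $H_K=n^{o(1)}$.

Let $f_u$ be the density of $u^T(Z-z_0)$ at zero, and define

$$\psi(\ell,f)=\omega L^{1-2\rho}\Big(\frac{2\sigma^2\ell}{nf}\Big)^{\rho},\qquad \omega=\sup\Big\{G(0):G\in\Sigma(s,1),\ \int G^2\le1\Big\}.\tag{2.2}$$

Here $\omega$ is the optimal recovery constant of Korostelev (1993) and Donoho (1994); see also Lepski and Tsybakov (2000). For example, $\omega=(3/2)^{1/3}$ when $s=1$.

The distance between two directions is $d(u,v)=\{1-(u^Tv)^2\}^{1/2}$. A *system of weights* is a probability measure $\pi$ on the unit sphere. Its *code length* at $\alpha$ is

$$\ell_\pi(\alpha)=-\log\pi\{v:d(v,\alpha)\le r\},\qquad r=bH_K^2=n^{-1/(2s+1)+o(1)} .$$

On any set of directions that are more than $2r$ apart, these lengths satisfy the Kraft inequality $\sum_\alpha e^{-\ell_\pi(\alpha)}\le1$.

## 3 Attainable Risks and a Focused Information Criterion

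### 3.1 Every estimator has weights

The first result places no restriction on the form of the estimator.

**Theorem 1** *Assume conditions (i)–(iv) in the Appendix, and let $\nu\in(0,1)$. There are $C_\nu$ and $n_0$ such that, for $n\ge n_0$, every estimator $\hat\mu$ admits a system of weights $\pi$ with*

$$R(\hat\mu,\alpha)^{1/2}\ge(1-\nu)\,\psi\{\ell_\pi(\alpha),f_\alpha\}-C_\nu n^{-\rho}\qquad\text{for all }\alpha\in V_K .$$

### 3.2 Every system of weights has an estimator

Translating the link, we take $z_0=0$ from now on. Given $\pi$, let $\ell$ be the code length of $(\pi+\pi_0)/2$. Here $\pi_0$ gives mass at least $2^{-k}$ to the uniform distribution on a minimal $r$-net of $V_k$, for each $k$. For large $n$ this net has at most $e^{H_k}$ points, so

$$\ell\le\ell_\pi+\log2,\qquad \ell\le 2H_k\ \text{ on }V_k.\tag{3.1}$$

A *candidate* is a triple $c=(k,u,g)$ with $u\in V_k$ and $g\in\mathcal F$. Its residual vector $y(c)$ has entries $Y_i-X_i^T\hat\beta-g(u^TZ_i)$, where $\hat\beta$ is the least squares estimator of Lemma 3 in the Appendix.

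An *$m$-frame* is an orthonormal pair $(v,e)$ in which $v$ has at most $m$ nonzero coordinates and $e$ has at most $2m$. An *$m$-rectangle* is a set $Q=\{z:v^Tz\in I,\ e^Tz\in J\}$, with $I,J$ intervals. We write $Q=I\times J$, and $N(Q)$ for the number of $Z_i$ in $Q$.

The criterion has tuning constants $M,W,\delta,A$, with $M$ and $1/\delta$ integers. In a given $m$-frame, divide $[-Mh_m,Mh_m)\times[-M,M)$ into cells of size $\delta h_m\times\delta$. Let $\Pi_{m,v,e}$ be the orthogonal projection of $\mathbb R^n$ onto the span of the indicator vectors of these cells. For a candidate with direction $u$, define

$$S_{1,m}(y)=\max_{Q:\ |I|\le Wh_m,\ N(Q)>0}N(Q)^{-1/2}\Big|\sum_{Z_i\in Q}y_i\Big|,$$

$$S_{2,m}(y)=\sup_{(v,e)}\Big[\|\Pi_{m,v,e}\,y\|-\sigma\sqrt{2\ell(v)}\;1\{d(u,v)>r\}\Big],$$

where $Q$ ranges over $m$-rectangles and $(v,e)$ over $m$-frames. Let $E^*$ denote expectation over the errors given the covariates. The lack of fit of $c$ is

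$$t(c)=\max_{k\le m\le K}\ \max_{j=1,2}\ (nh_m)^{-1/2}\big[S_{j,m}\{y(c)\}-E^*S_{j,m}(\varepsilon)-\sigma\sqrt m\,\big]_+ .$$

With $\hat f_u=\#\{i:|u^TZ_i|\le h_k\}/(2nh_k)$, the criterion is

$$\mathrm{FIC}(c)=\psi\{\ell(u),\hat f_u\}+(\nu+A\sqrt\lambda)\,h_k^s+A\,t(c),\tag{3.2}$$

and it is infinite if $\hat f_u=0$. We combine the candidates through the interval

$$\mathcal I=x_0^T\hat\beta+\bigcap_c\big[g(0)-\mathrm{FIC}(c),\ g(0)+\mathrm{FIC}(c)\big].$$

Let $\tilde\mu$ be any preliminary estimator, such as a smoothed FIC estimator of Yu et al. (2013). Define $\hat\mu_\pi$ as the point of $\mathcal I$ nearest to $\tilde\mu$, truncated at $\pm(B+B\|x_0\|+1)$. Put $\hat\mu_\pi=0$ if $\mathcal I$ is empty.

Intersecting intervals in this way goes back to Lepski (1990) and Goldenshluger and Nemirovski (1997). The additive penalty in $S_{2,m}$ follows an idea of Dümbgen and Spokoiny (2001).

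**Theorem 2** *Assume conditions (i)–(iv), and let $\nu\in(0,1/2)$. There are tuning constants and an $n_0$, none depending on $\pi$ or $\tilde\mu$, with the following properties.*

*(a) For $n\ge n_0$, all $k$ and all $\alpha\in V_k$,*

$$R(\hat\mu_\pi,\alpha)^{1/2}\le\psi\{\ell_\pi(\alpha),f_\alpha\}+(2\nu+A\sqrt\lambda)\,h_k^s .$$

*(b) Suppose that $p$ is fixed, $s>1$ and $\nu<1/(2\sqrt p)$. At any fixed parameter with $\eta'(z_0^T\alpha)\ne0$ and $\tilde\mu-\mu=O_p(n^{-\rho})$, we have $P(\hat\mu_\pi=\tilde\mu)\to1$.*

If $\log p=o(\log n)$, then $\lambda\to0$. Letting $\nu$ decrease slowly makes the remainder in (a) equal to $o\{(k\log n/n)^\rho\}$, uniformly in $k$. To this accuracy, Theorems 1 and 2 say that a function of $\alpha$ bounds the root risk of some estimator if and only if it bounds $\psi\{\ell_\pi(\alpha),f_\alpha\}$ for some $\pi$. By (b), a preliminary estimator with the usual rate keeps its limiting distribution wherever the link has nonzero slope.

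### 3.3 Oracle properties

**Corollary 1** *Assume conditions (i)–(iv) and $\log p=o(\log n)$. Let $\hat\mu_1,\dots,\hat\mu_{J_n}$ be arbitrary estimators, with $\log J_n=o(\log n)$. There is an estimator $\hat\mu$ such that, uniformly in $k$ and $\alpha\in V_k$,*

$$R(\hat\mu,\alpha)\le\{1+o(1)\}\min_{j}R(\hat\mu_j,\alpha)+o\{(k\log n/n)^{2\rho}\}.$$

For $S\subset\{1,\dots,p\}$, let $V(S)$ be the set of unit vectors supported in $S$. Let

$$R^*(S)=\inf_{\hat\mu}\sup_{\alpha\in V(S)}R(\hat\mu,\alpha)$$

be the minimax risk of a statistician who is told the submodel, and put $f_S=\min_{\alpha\in V(S)}f_\alpha$.

**Corollary 2** *Assume conditions (i)–(iv). Uniformly over $2\le|S|\le K$,*

$$R^*(S)=\{1+o(1)\}\ \psi\Big\{\frac{(|S|-1)\log n}{2s+1},\,f_S\Big\}^2 .\tag{3.3}$$

*A sequence of estimators satisfying*

$$\max_{2\le|S|\le K}\ \frac{\sup_{\alpha\in V(S)}R(\hat\mu,\alpha)}{R^*(S)}\longrightarrow1\tag{3.4}$$

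*exists if and only if $\log p=o(\log n)$.*

Property (3.4) requires no lower bound on the nonzero coefficients. The region between submodels is covered by Theorem 2 as well. For instance, let $p=K$ be fixed, and give $(\alpha_2,\dots,\alpha_p)$ a density proportional to $\prod_{j\ge2}(b+|\alpha_j|)^{-1}$ on the unit ball. When $\alpha_1$ is bounded away from zero,

$$\ell_\pi(\alpha)=\sum_{j\ge2}\log(1+|\alpha_j|/b)+O(\log\log n).$$

A coefficient of size $n^{-a}$ thus contributes $\{1/(2s+1)-a\}_+\log n$ to the code length. Coefficients of size $n^{-1/2}$, as in the local misspecification framework, cost nothing to first order. As the coefficients grow, the bound increases to the full-model value without overshooting it.

## 4 The Price of Many Uncertain Covariates

When $p$ is a power of $n$ or larger, Theorem 1 still holds, but the remainder in Theorem 2 is no longer negligible. The reason is that many directions with different supports lie within one bandwidth of each other. For normal covariates, a different estimator overcomes this difficulty.

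**Theorem 3** *Assume conditions (i), (ii) and (iv), and let $Z\sim N(z_0,I_p)$. Then*

$$\inf_{\hat\mu}\sup_{\alpha\in V_K}R(\hat\mu,\alpha)=\{1+o(1)\}\ \psi\Big\{K\log p+\frac{(K-1)\log n}{2s+1},\ \varphi(0)\Big\}^2,$$

*where $\varphi$ is the standard normal density. Not knowing which $K$ variables enter the index therefore multiplies the minimax risk by*

$$\{1+o(1)\}\Big\{1+\frac{(2s+1)K\log p}{(K-1)\log n}\Big\}^{2s/(2s+1)} .$$

The estimator has the form $\min_u\max_vT(u,v)$, which resembles the pairwise construction of Juditsky and Nemirovski (2018). The statistic $T(u,v)$ has essentially the bias of an optimal kernel estimator whenever either $u$ or $v$ is the true index. Positivity of the Gaussian conditional expectation operator is what gives the exact constant.

## 5 Discussion

A predicted outcome behaves differently from a regression coefficient. Its worst-case error comes from a narrow feature of the link that can hide among many directions. The size of that feature depends on the logarithm of the number of directions, so an estimator can protect several models at once with no first-order loss.

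This benefit does not carry over to confidence intervals at a flat link. The proof of Lemma 2 shows that an interval with coverage $1-a$ on $N\to\infty$ separated directions, each with $f_\alpha\le f$, has half-length at least $\{1-o(1)\}\psi(\log N,f)$ at $\eta=0,\beta=0$, with probability at least $1-2a-o(1)$.

The results have several limits. The risk is maximized over links, and it may be much smaller at a particular link. The smoothness class and the error law are known. The weights enter as penalties, not as coefficients of a convex combination, and we make no claim of computational efficiency. For polynomially many covariates we obtain the exact minimax risk only in the setting of Theorem 3, and we do not determine the full set of attainable risks.

## Appendix: Proofs of Theorems

### A.1 Assumptions

(i) The error is $N(0,\sigma^2)$ and independent of $(Z,X)$. The positive constants $\sigma,L,B$ and $s>1/2$ are known.

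(ii) The dimension of $X$ is fixed, $\|X\|\le C_0$, $\|x_0\|\le C_0$, and the eigenvalues of $E\{\mathrm{Var}(X\mid Z)\}$ are at least $1/C_0$.

(iii) The coordinates of $Z-z_0$ along any $j\le\min(3,p)$ orthonormal vectors have a density bounded by $C_0\exp(-\|x\|^2/C_0)$. For $j=2$, this density is $C_0$-Lipschitz and is at least $c_0(T)>0$ on $\|x\|\le T$, for every $T$.

(iv) $\log H_K=o(\log n)$.

The constant $C_0$ and the function $c_0$ are known and do not depend on $n$. Except in Theorem 3, the design distribution is otherwise unknown. Condition (iii) holds for normal designs whose covariance eigenvalues are bounded away from zero and infinity, provided $\|z_0-EZ\|$ is bounded. It implies that $f_u$ is bounded away from zero and infinity and is uniformly continuous in $u$.

Below, $C$ denotes a constant depending only on those in (i)–(iii), and subscripts show further dependence. Put $\gamma=\min(s,1)$ and $\|G\|_M^2=\int_{-M}^MG^2$.

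**Lemma 1** *(a) Suppose $g\in\Sigma(s,L)$ is within $\Omega\ge h^s$ of a constant on an interval of length at least $h$. On that interval, $|g(x)-g(y)|\le C\Omega(|x-y|/h)^\gamma$.*

*(b) For every $\nu>0$ and all sufficiently large $M$, every $L'\ge0$ and $G\in\Sigma(s,L')$ satisfy*

$$|G(0)|\le\omega L'^{\,1-2\rho}\|G\|_M^{2\rho}+\nu(L'+\|G\|_M).$$

*Proof.* Part (a) follows from Taylor's formula on intervals of length $h$ and the equivalence of norms on polynomials of degree less than $s$.

The same argument on unit intervals bounds $G$ and its derivatives of order less than $s$ by $C(L'+\|G\|_M)$ on $[-M,M]$. Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1=\chi(0)$. By Leibniz's rule,

$$G\,\chi(\cdot/M)\in\Sigma\big(s,\ L'+CM^{-(s-\lceil s\rceil+1)}(L'+\|G\|_M)\big).\tag{A.1}$$

Rescaling (2.2) gives $|F(0)|\le\omega L''^{\,1-2\rho}(\int F^2)^\rho$ for $F\in\Sigma(s,L'')$. Apply this to (A.1) and use the subadditivity of $x^{1-2\rho}$. ∎

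### A.2 Proof of Theorem 1

The next lemma uses the truncated second moment method; see Ingster and Suslina (2003).

**Lemma 2** *For each $\nu\in(0,1)$ there are $N_0,n_0$ with the following property. Let $n\ge n_0$ and $N\ge N_0$. If $\alpha_1,\dots,\alpha_N\in V_K$ are at least $r$ apart and $f_{\alpha_j}\le f$ for all $j$, then every estimator satisfies*

$$\max_jR(\hat\mu,\alpha_j)\ge(1-\nu)\,\psi(\log N,f)^2 .$$

*Proof.* We may take $f=\max_jf_{\alpha_j}$. Put $H=\log N$. A volume bound gives $H\le H_K$.

Cut off a nearly extremal function in (2.2) as in (A.1), and multiply it by a constant slightly below one. This gives $a>0$ and a compactly supported $G\in\Sigma(s,1)$ with $\int G^2\le1-3a$ and $G(0)\ge(1-\nu/4)\omega$. Define $h$ by $nfL^2h^{2s+1}=2\sigma^2H$, and let $\eta(x)=Lh^sG(x/h)$. For large $n$, we have $\eta\in\mathcal F$ and $\eta(0)\ge(1-\nu/4)\psi(H,f)$.

Set $\beta=0$ and $F_j(z)=\eta(\alpha_j^Tz)$. Let $P_j$ be the corresponding law of the data, $P_0$ the law with zero link, and $\Lambda_j=dP_j/dP_0$. Given the covariates, $\log\Lambda_j$ is $N(v_j/2,v_j)$ under $P_j$, where $v_j=\sum_iF_j(Z_i)^2/\sigma^2$. Moreover $Ev_j\le2(1-2a)H$ and $\mathrm{Var}(v_j)\le CH$. Chebyshev's inequality gives

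$$P_j\{\log\Lambda_j>(1-a)H\}\le C/(a^2H).$$

For $i\ne j$, the joint density of $(\alpha_i^TZ,\alpha_j^TZ)$ is at most $C/r$. Hence

$$E_0\Lambda_i\Lambda_j=\big(Ee^{F_iF_j/\sigma^2}\big)^n\le\exp(C_\nu nh^{2s+2}/r)\le\exp(C_\nu H_Kh_K/r)=1+o(1).$$

Let $\tilde\Lambda=N^{-1}\sum_j\Lambda_j1\{\log\Lambda_j\le(1-a)H\}$. The last two displays give

$$E_0\tilde\Lambda\ge1-C/(a^2H),\qquad E_0\tilde\Lambda^2\le N^{-a}+1+o(1).$$

So $N^{-1}\sum_jP_j$ is arbitrarily close to $P_0$ in total variation when $N$ and $n$ are large. The same holds with $-\eta$ in place of $\eta$.

The focus equals $\pm\eta(0)$ under the two mixtures, so we may truncate $\hat\mu$ at $\pm\eta(0)$. Up to an arbitrarily small multiple of $\eta(0)^2$, the average of its two Bayes risks is then $E_0\{\hat\mu^2+\eta(0)^2\}\ge\eta(0)^2$. ∎

We now prove the theorem. Divide the range of $f_\alpha$ into finitely many bins $(f_i/(1+\nu),f_i]$. For integers $t\ge t_0=\lceil\log N_0\rceil+1$, let

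$$\mathcal A_{i,t}=\{\alpha\in V_K:\ f_\alpha\text{ lies in bin }i,\ \ R(\hat\mu,\alpha)<(1-\nu)\psi(t,f_i)^2\}.$$

By Lemma 2, a maximal $r$-separated subset of $\mathcal A_{i,t}$ has fewer than $e^t$ points. It is also an $r$-net of $\mathcal A_{i,t}$. Give each of its points mass $c_\nu t^{-2}e^{-t}$, with $c_\nu>0$ so small that the total over all $i,t$ is at most one. Assign the remaining mass arbitrarily. This defines $\pi$.

Suppose $R(\hat\mu,\alpha)<\infty$, and let $t\ge t_0$ be smallest with $\alpha\in\mathcal A_{i,t}$. Then

$$\ell_\pi(\alpha)\le t+2\log t-\log c_\nu\le(1+\nu)(t-1)+C_\nu .$$

Either $t=t_0$, or $R(\hat\mu,\alpha)\ge(1-\nu)\psi\{t-1,(1+\nu)f_\alpha\}^2$. Since $\psi$ is subadditive in its first argument, both cases give

$$\psi\{\ell_\pi(\alpha),f_\alpha\}\le\frac{(1+\nu)^{2\rho}}{(1-\nu)^{1/2}}\,R(\hat\mu,\alpha)^{1/2}+C_\nu n^{-\rho}.$$

Starting from a smaller $\nu$ proves the theorem. ∎

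### A.3 Proof of Theorem 2

Write $F(z)=\eta(\alpha^Tz)$.

**Lemma 3** *There are estimators with $|\hat F|\le B$ and $\|\hat\beta\|\le B$ such that, uniformly in the parameters,*

$$E\big\{\|\hat F-F\|_{L^2(P_Z)}^2+\|\hat\beta-\beta\|^2\big\}\le C(\sqrt{\log n}/n)^{2\rho}.$$

*Proof.* We use the following standard bound (Barron, 1991). With normal errors and a bounded regression function, least squares over a uniformly bounded class of $N\ge2$ functions has expected squared $L^2$ error at most a constant times the sum of the best squared approximation error and $n^{-1}\log N$.

Choose $T=C\sqrt{\log n}$ so that $P(|u^TZ|>T)\le1/n$ for all unit $u$. Put $x=(T/n)^\rho$. Take an $x$-net of $\mathcal F$ in the supremum norm on $[-T,T]$, together with $1/n$-nets for $\alpha$ and $\beta$. The resulting class has log cardinality at most $C(Tx^{-1/s}+H_K)\le Cnx^2$, and its squared approximation error is at most $Cx^2$. So the regression function is estimated with expected squared error at most $Cx^2$. By (ii), this squared error is at least $\|\hat\beta-\beta\|^2/C_0$. The bound for $\hat F$ follows by the triangle inequality. ∎

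Consider the class of $m$-rectangles and symmetric differences of two $m$-rectangles. Its members are formed from at most eight sparse half-spaces, so it has at most $e^{CH_m}$ traces on $2n$ points. The relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives an event $\mathcal E$ of probability at least $1-n^{-2}$ on which

$$|N(Q)/n-P(Q)|\le C\big[\{P(Q)H_m/n\}^{1/2}+H_m/n\big]\le Ch_K^{s-1/2}\{P(Q)+h_m^2\}\tag{A.2}$$

for all $m$ and all sets $Q$ in the class. Here $P(Q)=P(Z\in Q)$, and $h_K^{s-1/2}\to0$. In particular, $\hat f_u/f_u\to1$ uniformly on $\mathcal E$.

In the rest of this section the tuning constants are fixed before $n\to\infty$. All $o(1)$ terms are uniform in $m$, in $\pi$ and in the candidates.

**Lemma 4** *On $\mathcal E$,*

$$E^*S_{1,m}(\varepsilon)\le C\sqrt{H_m},\qquad E^*S_{2,m}(\varepsilon)\le\{C\sqrt\lambda+o(1)\}\sqrt{H_m}.$$

*The true candidate $c_*=(k,\alpha,\eta)$ satisfies $E\{t(c_*)^21_{\mathcal E}\}=o(h_2^{2s})$.*

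*Proof.* The first bound follows from the count of traces.

For the second, put $U_0=\{v\in V_m:d(u,v)\le r\}$ and $U_j=\{v\in V_m:j-1\le\ell(v)<j\}$ for $1\le j\le2H_m+1$. For $j\ge1$, an $r$-ball centered in $U_j$ has mass at least $e^{-j}$. Hence every $U_j$ is covered by at most $e^j$ balls of radius $2r$.

Fix a small $a>0$, and refine this covering separately on each support. We obtain a set $\mathcal N_j$ of frames such that every frame with $v\in U_j$ has some $(v',e')\in\mathcal N_j$ with $\|v-v'\|\le ah_m$ and $\|e-e'\|\le a$. By (iv),

$$\log|\mathcal N_j|\le j+3m\log p+Cm\log\{r/(ah_m)\}=j+\{3\lambda+o(1)\}H_m .$$

Each projection has rank at most $(2M/\delta)^2$. Gaussian concentration therefore gives

$$E^*\max_{\mathcal N_j}\|\Pi_{m,v',e'}\,\varepsilon\|\le\sigma(2\log|\mathcal N_j|)^{1/2}+2\sigma M/\delta .$$

Let $Q=I\times J$ and $Q'$ be corresponding cells of the frames $(v,e)$ and $(v',e')$. If $z\in Q\triangle Q'$, one of the following holds:

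- $v^Tz$ is within $|(v-v')^Tz|$ of an endpoint of $I$;
- $v^Tz\in I$, and $e^Tz$ is within $|(e-e')^Tz|$ of an endpoint of $J$.

These events involve two and three coordinates respectively, so (iii) gives $P(Q\triangle Q')\le C_Mah_m$. Also $P(Q)\ge\delta^2h_m/C_M$. By (A.2), the normalized indicator vectors of $Q$ and $Q'$ have squared distance at most $2N(Q\triangle Q')/N(Q)\le C_{M,\delta}\,a$ for large $n$.

There are at most $e^{CH_m}$ such pairs of vectors, and $\|\Pi\varepsilon\|$ is the Euclidean norm of the normalized cell sums. Passing from $\mathcal N_j$ to all frames with $v\in U_j$ thus adds at most $C_{M,\delta}\sqrt{aH_m}$ to the expectation. On $U_j\setminus U_0$, the penalty cancels the term $\sigma\sqrt{2j}$ up to a constant. Maximizing over $j$ adds $O(\sqrt{\log H_m})$. Letting $n\to\infty$ and then $a\to0$ proves the second bound.

Finally, the entries of $y(c_*)$ are $\varepsilon_i+X_i^T(\beta-\hat\beta)$. On $\mathcal E$, the second term changes $S_{j,m}$ by at most $C_{M,W}\sqrt{nh_m}\,\|\hat\beta-\beta\|$. Each $S_{j,m}$ is 1-Lipschitz in $y$. By Gaussian concentration and a sum over $m$, the variable

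$$\xi=\max_{j,m}\big[S_{j,m}(\varepsilon)-E^*S_{j,m}(\varepsilon)-\sigma\sqrt m\,\big]_+$$

has $E^*\xi^2\le C$. Now $t(c_*)\le C_{M,W}\|\hat\beta-\beta\|+\xi/\sqrt{nh_2}$ and $1/(nh_2)=h_2^{2s}/H_2$. Lemma 3 completes the proof. ∎

The main step is a deterministic comparison of two candidates.

**Lemma 5** *Given $\nu$, the tuning constants can be chosen so that the following holds on $\mathcal E$ for large $n$. Any two candidates $c_i=(k_i,u_i,g_i)$, with $m=\max(k_1,k_2)$, satisfy*

$$|g_1(0)-g_2(0)|\le\sum_{i=1}^2\psi\{\ell(u_i),f_{u_i}\}+(\nu^2+A\sqrt\lambda)h_m^s+A\{t(c_1)+t(c_2)\}.\tag{A.3}$$

*If $s>1$ and $|g_1'(0)|\ge Ah_m^{s-1}$, the two $\psi$ terms can be omitted.*

*Proof.* Write $h=h_m$, $H=H_m$, $\tau=\{t(c_1)+t(c_2)\}/h^s$ and $\zeta=\tau+\sqrt\lambda+o(1)$. We choose constants in the order

$$\nu_1,\ M,\ \theta_1,\ \theta_2,\ W,\ \Theta,\ \delta,\ A .$$

Here $\nu_1$ is small. The constant $M$ is so large that Lemma 1(b) holds with $\nu_1$, and that in every frame $(v,e)$ the density integrates to at least $(1-\nu_1/2)f_v$ along $\{0\}\times[-M,M]$. We require $W\ge1$, $\Theta\ge\max(W,M)/\min(\theta_1,\theta_2)^2$ and $\delta\le\theta_1$. The other requirements appear below.

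Replacing $(u_2,g_2)$ by $(-u_2,g_2(-\,\cdot))$ if necessary, assume $\varrho=u_1^Tu_2\ge0$. Put $\Delta=d(u_1,u_2)$, and choose an $m$-frame $(u_1,e_1)$ with $u_2=\varrho u_1+\Delta e_1$. In its coordinates $(a,w)$, the difference between the two fitted functions is

$$D(a,w)=g_1(a)-g_2(\varrho a+\Delta w).$$

Its vector of sample values is $y(c_2)-y(c_1)$. Let $\bar D(Q)$ be its sample mean over $Q$. Since $nh^{2s+1}=H$, Lemma 4 and the definition of $t(c)$ give

$$|\bar D(Q)|\le C(1+\tau)\{H/N(Q)\}^{1/2}\quad\text{if }|I|\le Wh,\tag{A.4}$$

$$\|\Pi_{m,u_1,e_1}D\|\le\sigma\sqrt{2\ell(u_1)}\;1(\Delta>r)+C\zeta\sqrt H .\tag{A.5}$$

The constants here do not depend on the tuning constants. Each statement below also holds with the two candidates interchanged.

*Case 1: $\Delta\le\Theta h$.* Then $\Delta\le r$ for large $n$. By Markov's polynomial inequality there is an integer $j_0=j_0(s)$ with the following property. If a rectangle is divided into $j_0\times j_0$ equal cells, any polynomial of degree less than $s$ has, throughout one cell, constant sign and at least half its maximal modulus.

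On $[0,j_0\delta h)\times[0,j_0\delta)$, the function $D$ is within $C(\delta\Theta h)^s$ of such a polynomial. Each cell has $N(Q)\ge nh\delta^2/C$. So (A.5) yields

$$|D(0,0)|\le C(\delta\Theta h)^s+2\max_Q|\bar D(Q)|\le\{C(\delta\Theta)^s+C\zeta/\delta\}h^s .$$

For $\delta$ small and $A$ large, this is (A.3) without the $\psi$ terms.

*Case 2: $\Delta>\Theta h$.* Put $U=[-2M\Delta,2M\Delta]$ and

$$\Omega=h^s+\sup_{a,a'\in U}|g_1(a)-g_2(a')| .$$

Lemma 1(a) applies to both links on $U$. Let $\bar g(I)$ denote the Lebesgue mean of $g$ over $I$.

We first compare sample means with Lebesgue means. Fix $\theta\in(0,1/2)$ and take:

- an interval $I\subset U$ with $\delta h\le|I|\le\theta^2\Delta$;
- a point $a_0\in U$ within $\theta^2\Delta$ of every point of $I$;
- an interval $J'\subset[-M\Delta,M\Delta]$ of length $\theta\Delta$.

Set $Q=I\times\{(J'-\varrho a_0)/\Delta\}$. We claim that, for large $n$,

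$$N(Q)\ge n|I|\theta/C_M,\qquad|\bar D(Q)-\bar g_1(I)+\bar g_2(J')|\le C_M\theta\,\Omega .\tag{A.6}$$

Indeed, $Q$ lies in the disc of radius $6M$ and has diameter at most $2\theta$. The design density on $Q$ is therefore bounded below and is constant up to a factor $1+C_M\theta$. On $Q$, the arguments of both links lie in $U$, so $|D|\le\Omega$.

Divide $Q$ into rectangles with both sides comparable to a fixed small multiple of $h$. By Lemma 1(a), the multiple can be chosen so that $D$ oscillates by at most $\theta\Omega$ on each piece. Each piece has probability of order $h^2$, so by (A.2) its count is $1+o(1)$ times its expectation. This proves the bound on $N(Q)$, and shows that $\bar D(Q)$ is within $C_M\theta\Omega$ of the Lebesgue mean of $D$ over $Q$.

For fixed $a\in I$, the argument of $g_2$ runs over a translate of $J'$ by at most $\theta^2\Delta$. Such a translation changes the mean of $g_2$ by at most $2\theta\Omega$. This proves (A.6).

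*Step 1: a bound on $\Omega$.* For $a\in U$, apply (A.6) with $\theta=\theta_1$, $a_0=a\in I$, $|I|=\theta_1h$ and $J'=J_0=[0,\theta_1\Delta)$. Together with (A.4) and Lemma 1(a), this gives

$$|g_1(a)-\bar g_2(J_0)|\le x:=C_M(1+\tau)h^s/\theta_1+C_M\theta_1^\gamma\,\Omega .$$

By symmetry, $|g_2(a')-\bar g_1(J_0)|\le x$ for $a'\in U$. Averaging the first inequality over $J_0$ gives $|\bar g_1(J_0)-\bar g_2(J_0)|\le x$. Hence $\Omega\le h^s+3x$. Taking $\theta_1$ small in terms of $M$, we obtain

$$\Omega\le C_M(1+\tau)h^s .\tag{A.7}$$

*Step 2: a common baseline.* Put $\Gamma=\nu_1M^{-1/2}(1+\tau)h^s$. By (A.7), we can choose $\theta_2$, with $1/\theta_2$ an integer, so that the error in (A.6) is at most $\Gamma$. Then choose $W$ so that (A.4) gives $|\bar D(Q)|\le\Gamma$ for the rectangles in (A.6) with $\theta=\theta_2$ and $Wh/2\le|I|\le Wh$.

Tile $[-M\Delta,M\Delta)$ by intervals of length $\theta_2\Delta$. Each tile $J''$ is a disjoint union of intervals $I$ with lengths in $[Wh/2,Wh]$. Applying (A.6) to each of these, with $a_0\in I$, and averaging gives

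$$|\bar g_1(J'')-\bar g_2(J')|\le2\Gamma\quad\text{for all tiles }J',J''.$$

So the means of both links over all tiles lie within $4\Gamma$ of a single number $\kappa$.

*Step 3: distance from the baseline.* Let $I\subset[-Mh,Mh)$ be a grid interval of length $\delta h$, and put $Q_I=I\times[-M,M)$. Apply (A.6) with $\theta=\theta_2$ and $a_0=0$ to every tile, and average with the sample counts as weights. This gives

$$|\bar D(Q_I)-\bar g_1(I)+\kappa|\le5\Gamma .$$

For small $\delta$, Lemma 1(a) and (A.7) give $|g_1-\bar g_1(I)|\le\Gamma$ on $I$. The choice of $M$ and (A.2) give $N(Q_I)\ge(1-\nu_1)nf_{u_1}\delta h$. Each $Q_I$ is a union of cells, so

$$\sum_IN(Q_I)\bar D(Q_I)^2\le\|\Pi_{m,u_1,e_1}D\|^2 .$$

The function $G(x)=\{g_1(hx)-\kappa\}/h^s$ belongs to $\Sigma(s,L)$. By the preceding bounds, (A.5) and $\ell(u_1)\le2H$,

$$\|G\|_M\le\frac{\|\Pi_{m,u_1,e_1}D\|}{\{(1-\nu_1)f_{u_1}H\}^{1/2}}+\frac{6\sqrt{2M}\,\Gamma}{h^s}\le\Big\{\frac{2\sigma^2\ell(u_1)}{f_{u_1}H}\Big\}^{1/2}+C(\nu_1+\zeta).$$

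Lemma 1(b) now gives

$$|g_1(0)-\kappa|\le\psi\{\ell(u_1),f_{u_1}\}+C\{(\nu_1+\zeta)^{2\rho}+\nu_1(1+\zeta)\}h^s .$$

The corresponding bound holds for $g_2$ with the same $\kappa$. Since $2\rho<1$, the last term is at most $(C\nu_1^{2\rho}+C_{\nu_1}\zeta)h^s$. Taking $\nu_1$ small and $A$ large proves (A.3).

For the final assertion, only Case 2 remains. Lemma 1(a) and (A.7) give $h|g_1'(0)|\le C_M(1+\tau)h^s$. If $|g_1'(0)|\ge Ah^{s-1}$ and $A$ is large, it follows that $\tau\ge1$. Then $|D(0,0)|\le\Omega\le2C_M\tau h^s\le A\tau h^s$. ∎

*Proof of Theorem 2(a).* On $\mathcal E$, by (3.1), replacing $f_u$ with $\hat f_u$ changes the $\psi$ term of a candidate by $o(h_k^s)$. So (A.3) gives

$$|g_1(0)-g_2(0)|\le\mathrm{FIC}(c_1)+\mathrm{FIC}(c_2).$$

Compact intervals that meet pairwise have a common point. Thus $\mathcal I$ is nonempty, and

$$|\hat\mu_\pi-\mu|\le\mathrm{FIC}(c_*)+C_0\|\hat\beta-\beta\|\quad\text{on }\mathcal E .$$

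Off $\mathcal E$ the error is bounded. Minkowski's inequality, (3.1) and Lemmas 3 and 4 prove (a).

*Proof of Theorem 2(b).* Here $\lambda\to0$ and $h_m^s\le\sqrt p\,h_2^s$. For large $n$, the final assertion of Lemma 5 applies with $c_1=c_*$. Uniformly over candidates $c$, it gives

$$\mathrm{FIC}(c)-|g(0)-\eta(0)|\ge\{\nu-\nu^2\sqrt p-o_p(1)\}h_2^s .$$

With probability tending to one, $\mathcal I$ therefore contains every point within $\nu h_2^s/4$ of $\mu$. Since $n^{-\rho}=o(h_2^s)$, it contains $\tilde\mu$ with probability tending to one. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, let $\pi_j$ be the weights that Theorem 1 assigns to $\hat\mu_j$, and let $\pi$ be their average. Then $\ell_\pi\le\min_j\ell_{\pi_j}+\log J_n$. Apply Theorem 2(a), use the subadditivity of $\psi$, and let $\nu$ decrease slowly.

For (3.3), let $k=|S|$ and note that $\log(1/b)=(\log n)/(2s+1)$. Consider the cap of radius $1/\log n$ around a minimizer of $f_\alpha$ in $V(S)$. It contains an $r$-separated set of log cardinality at least $\{1-o(1)\}(k-1)\log(1/b)$, and $f_\alpha=f_S+o(1)$ on it. Lemma 2 gives the lower bound.

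For the upper bound, discard the index covariates outside $S$. The conditions remain valid, and now $\lambda=\log k/\log(nk)\to0$ uniformly in $k$. Apply Theorem 2(a) with uniform weights on a $b$-net of $V(S)$ having at most $2k(3/b)^{k-1}$ points.

If $\log p=o(\log n)$, mix these uniform distributions, giving $S$ mass at least $(2p)^{-|S|}$. On $V(S)$ the code length is at most $(k-1)\log(1/b)+o(k\log n)$. Theorem 2(a) then gives (3.4).

Conversely, suppose $\log p\ge a\log n$ along a subsequence, for some $a>0$. Take $\lfloor p/2\rfloor$ disjoint pairs $S$. For any fixed $\nu$, a fraction of them that is bounded away from zero has $f_S$ in a common interval $[f,(1+\nu)f]$. Unite the separated sets constructed above for these pairs. Directions from different pairs are orthogonal, so the union is $r$-separated. Its log cardinality is at least $\{1-o(1)\}\{\log p+\log(1/b)\}$. By Lemma 2 and (3.3), the maximum in (3.4) is at least

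$$\Big\{\frac{1+(2s+1)a}{1+\nu}\Big\}^{2\rho}-o(1).$$

For small $\nu$ this is bounded away from one. ∎

### A.5 Proof of Theorem 3

Put $H=K\log p+(K-1)\log(1/b)$, which has the order of $H_K$.

*Lower bound.* On each support of size $K$, take the unit vectors proportional to $(1,x_2,\dots,x_K)$, with the $x_j$ on a grid of mesh $CKr$ in $[1,2]$. Their nonzero coordinates are at least $1/(2\sqrt K)$. For large $n$, all these vectors are $r$-separated. By (iv), the logarithm of their number is at least

$$\log\binom pK+(K-1)\log\frac1{CKr}=\{1-o(1)\}H .$$

Lemma 2 applies with $f=\varphi(0)$.

*The kernel.* Let $[G]$ denote the Hölder seminorm of order $s$. Lemma 1(b) and the weighted arithmetic–geometric mean inequality give

$$|G(0)|\le\{(1-2\rho)\omega+\nu\}[G]+(2\rho\omega+\nu)\|G\|_M .$$

By the Hahn–Banach theorem, $G\mapsto G(0)$ is a sum of two linear functionals dominated by these two seminorms. The second is integration against a function in $L^2[-M,M]$. Symmetrize this function, and convolve it with a sufficiently narrow, smooth, even, compactly supported kernel that reproduces polynomials of degree less than $s$. We obtain a smooth, even, compactly supported $\mathcal K$ and a number $B_0$ with

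$$\Big|\int\mathcal KG-G(0)\Big|\le B_0[G],\qquad B_0+\|\mathcal K\|_2\le\omega+3\nu .$$

From here on, constants may depend on $\nu$.

Define $h$ by $n\varphi(0)L^2h^{2s+1}=2\sigma^2H$, so that $\omega Lh^s=\psi\{H,\varphi(0)\}$. Put $w(x)=\mathcal K(x/h)/\{h\varphi(x)\}$. With norms and inner products now taken under the standard normal law,

$$|\langle\eta,w\rangle-\eta(0)|\le B_0Lh^s,\qquad\sigma\|w\|\sqrt{2H/n}=\{1+o(1)\}\Big(\int\mathcal K^2\Big)^{1/2}Lh^s .\tag{A.8}$$

*The pairwise weights.* For $0\le\varrho\le1$, let $P_\varrho g(x)=Eg\{\varrho x+(1-\varrho^2)^{1/2}\xi\}$ with $\xi\sim N(0,1)$. This operator is a contraction in the supremum norm. Its eigenvalues on the Hermite polynomials are $\varrho^j\in[0,1]$. With $j_n=\lceil\log_2n\rceil$, set

$$g_j=\Big(\frac{1-P_\varrho}2\Big)^jw,\qquad w_\varrho=\frac12\sum_{j<j_n}g_j=q_n(P_\varrho)w,\qquad q_n(x)=\frac{1-\{(1-x)/2\}^{j_n}}{1+x}.$$

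On $[0,1]$ we have $0\le q_n\le1$ and $|q_n'|\le1$. The function $w_\varrho$ is even, and

$$\|w_\varrho\|\le\|w\|,\quad\|(1+P_\varrho)w_\varrho-w\|\le\frac{\|w\|}n,\quad\|w_\varrho\|_\infty\le\frac{C\log n}h,\quad\|w_\varrho\|_1\le C.\tag{A.9}$$

Only the last bound needs an argument. Put $x=h+(1-\varrho^2)^{1/2}$. Bounding the bivariate normal density, and using $\|P_\varrho w\|\le\|w\|$, gives $\|P_\varrho w\|^2\le C/x$. Since $|(1-y)^j-1|\le jy$ on $[0,1]$, it follows that

$$\|g_j-2^{-j}w\|\le Cj2^{-j}x^{-1/2}.$$

By Cauchy–Schwarz, the $L^1$ norm of this difference on $[-Cjx,Cjx]$ is at most $Cj^{3/2}2^{-j}$. The difference is also bounded pointwise by a convex combination of the functions $P_{\varrho^i}|w|$, $i\le j$. Each of these has $L^1$ mass at most $Ce^{-j/2}$ outside that interval, because $1-\varrho^{2i}\le jx^2$. Summing over $j$ proves the bound.

Define

$$\Xi_{u,v}(z)=w_\varrho(u^Tz)+w_\varrho(v^Tz),\qquad\varrho=|u^Tv| .$$

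This is symmetric in $(u,v)$. For every $v$,

$$E\{\eta(u^TZ)\,\Xi_{u,v}(Z)\}=\langle\eta,(1+P_\varrho)w_\varrho\rangle=\langle\eta,w\rangle+O(\|w\|/n).\tag{A.10}$$

*The estimator.* Compute $(\hat F,\hat\beta)$ of Lemma 3 from the last $\lceil n/(\log n)^{1/4}\rceil$ observations. Its root mean squared error is $o(h^s)$. Using the other $n_1=\{1-o(1)\}n$ observations, put

$$T(u,v)=\frac1{n_1}\sum_{i\le n_1}\{Y_i-X_i^T\hat\beta-\hat F(Z_i)\}\,\Xi_{u,v}(Z_i)+\int\hat F\,\Xi_{u,v}\,dP_Z .$$

Let $\mathcal V$ be a maximal subset of $V_K$ that is $1/n$-separated in $d$, so that $\log|\mathcal V|\le CH$. Define

$$\hat\mu=x_0^T\hat\beta+\min_{u\in\mathcal V}\max_{v\in\mathcal V}T(u,v).$$

Choose $u_0\in\mathcal V$ with $d(u_0,\alpha)\le1/n$. By evenness we may assume $\|u_0-\alpha\|\le2/n$. Because $T$ is symmetric, the min–max lies between $\min_vT(u_0,v)$ and $\max_vT(u_0,v)$. It therefore suffices to bound the root mean square of $\max_v|T(u_0,v)-\eta(0)|$.

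*Bias.* Condition on $(\hat F,\hat\beta)$. By (A.8)–(A.10), the mean of $T(u_0,v)$ differs from $\eta(0)$ by at most

$$B_0Lh^s+C\|\hat\beta-\beta\|+Cn^{-\gamma}h^{-1/2}.$$

The last two terms are $o(h^s)$ in root mean square.

*Fluctuation.* First consider the centered average that involves the errors of $\hat F$ and $\hat\beta$. By Bernstein's inequality and a union bound over $\mathcal V$, its maximum has root mean square at most

$$C\,\frac{\log n}h\Big\{h^s\sqrt{H/n}+H/n\Big\}=o(h^s),$$

since $s>1/2$.

It remains to treat $n_1^{-1}\sum_i\varepsilon_i\Xi_{u_0,v}(Z_i)$. Consider any class of at most $e^x$ functions $g$, where $x\le CH$, with $L^2$ norms at most $a_1$ and supremum norms at most $C(\log n)/h$. Bernstein's inequality gives

$$\Big[E\max_g\Big\{\frac1{n_1}\sum_i\varepsilon_ig(Z_i)\Big\}^2\Big]^{1/2}\le\frac{\sigma a_1(\sqrt{2x}+C)}{\sqrt{n_1}}+o(h^s).\tag{A.11}$$

Fix a small $a>0$. The correlations that occur satisfy $\varrho=1$ or $1-\varrho^2\ge n^{-2}$. Also $\sup_j|e^{-jt}-e^{-jt'}|\le|\log(t/t')|$. Round $-\log\varrho$ on a geometric grid, and replace values $\varrho\le a$ by zero. This leaves $O(\log n)$ values of $\varrho$, and changes each $w_\varrho$ by at most $a\|w\|$ in $L^2$.

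Next, if $\|v-v'\|\le ah$, the Hermite expansion and $0\le q_n\le1$ give

$$\|w_\varrho(v^T\cdot)-w_\varrho(v'^T\cdot)\|^2=2\langle w_\varrho,(1-P_{v^Tv'})w_\varrho\rangle\le\|w(v^T\cdot)-w(v'^T\cdot)\|^2\le Ca^2\|w\|^2 .$$

The last step holds because $w$ is $C/h^2$-Lipschitz and is supported in $[-Ch,Ch]$. The set $V_K$ has an $ah$-net of log cardinality at most $\{1+o(1)\}H$.

We apply (A.11) to three classes:

- the rounded functions $w_\varrho(u_0^T\cdot)$, with $x=O(\log\log n)$ and $a_1=\|w\|$;
- the rounded functions $w_\varrho(v^T\cdot)$, with $x=\{1+o(1)\}H$ and $a_1=\|w\|$;
- the rounding errors, with $x=CH$ and $a_1=Ca\|w\|$.

By (A.8), the three bounds sum to at most $\{(\int\mathcal K^2)^{1/2}+Ca+o(1)\}Lh^s$. Adding the bias gives

$$\sup_{\alpha\in V_K}R(\hat\mu,\alpha)^{1/2}\le\{\omega+3\nu+Ca+o(1)\}Lh^s .$$

Let $a\to0$ and then $\nu\to0$. This matches the lower bound, and division by (3.3) gives the stated ratio. ∎
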